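\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oG}{\overline{G}}
\newcommand{\og}{\overline{\nabla f}}
\newcommand{\one}{\bm{1}}
\newcommand{\ms}[1]{\|#1\|_{\E}^2}
\allowdisplaybreaks

\title{A Short Energy Proof for the Convergence of D$^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The D$^2$ algorithm trains a model over a network of workers with no uniform bound on how much their data differ. Its nonconvex guarantee was first proved by solving a second-order recursion in closed form. Later analyses apply a similarity transformation to an equivalent primal-dual system. This raises a question: \emph{Can the guarantee be proved without solving or transforming the recursion?}

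We show that it can. Along each eigenvector of the mixing matrix, a two-term energy obeys a one-step inequality that follows from convexity of the squared norm. Summing it bounds the disagreement among workers. The whole proof takes about a page, covers the full spectral range $(-1/3,1)$, and gives the theorem of Tang et al.\ with smaller constants. We also identify two misprints in the original statement and show that both must be corrected.
\end{abstract}

\section{Introduction}

In decentralized training, $n\ge2$ workers communicate along the edges of a graph to solve
\begin{equation}\label{eq:main}
\min_{\bm{x}\in\mathbb{R}^N}\ f(\bm{x}):=\frac1n\sum_{i=1}^n f_i(\bm{x}),
\qquad f_i(\bm{x}):=\E_{\xi\sim\mathcal{D}_i}F_i(\bm{x};\xi).
\end{equation}
The $f_i$ are smooth and may be nonconvex. \citet{tang} proved that their algorithm D$^2$ has leading rate $O(\sigma/\sqrt{nT})$ after $T$ iterations, where $\sigma^2$ is the gradient variance within a worker. The differences among the distributions $\mathcal{D}_i$ enter only through the gradients at the starting point.

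The hard part of that theorem is to show that the local models stay close to their average. The original proof finds the characteristic roots of a recursion and derives its solution as a convolution. It then estimates the kernel, using a trigonometric form when the roots are complex, and applies a separate lemma on sums of squared convolutions.

We replace all of these steps by one telescoping sum (Lemma~\ref{lem:energy}). The argument needs no characteristic roots, convolutions, dual variables or similarity transformations. We keep the outer frame of \citet{tang}: a descent inequality for the average, the eigenbasis of the mixing matrix, and a bound on successive gradient differences.

\paragraph{Definitions and notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $f^*:=\inf f$.
\item For a random $N\times n$ matrix $M$, put $\overline{M}:=M\one/n$ and $\ms{M}:=\frac1n\E\|M\|_F^2$, where $\one=(1,\dots,1)^\top$.
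\item The columns of $X_t$ are the local models $\bm{x}_t^{(i)}$. Their disagreement is $Z_t:=X_t-\oX_t\one^\top$.
\item The columns of $G_t$ are the stochastic gradients $\nabla F_i(\bm{x}_t^{(i)};\xi_t^{(i)})$.
\item $\og(X_t):=\frac1n\sum_i\nabla f_i(\bm{x}_t^{(i)})$ and $\zeta_0^2:=\frac1n\sum_i\|\nabla f_i(\bm 0)-\nabla f(\bm 0)\|^2$.
\item The mixing matrix $W$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $\lambda:=\lambda_2$.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:rw} discusses earlier proofs, and Section~\ref{sec:prelim} recalls the algorithm and the theorem to be proved. Section~\ref{sec:idea} explains the idea and Section~\ref{sec:thm} states the results. Section~\ref{sec:example} treats the misprints, and Section~\ref{sec:conclusion} concludes. The convergence proofs are in the Supplemental Materials.

\section{Related work}\label{sec:rw}

\paragraph{Convex analyses}
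With exact gradients, D$^2$ is the method known as NIDS \citep{nids} or exact diffusion \citep{ed}. \citet{liyan} prove linear convergence on the same spectral range as ours, for convex $f_i$ with a strongly convex average. \citet{yah} treat the stochastic convex case.

\paragraph{Nonconvex analyses}
The descent inequality for the average is standard \citep{ghadimi,lian}. After \citet{tang}, the closest work is \citet{suda}. They introduce a dual variable through $(I-W)^{1/2}$, recenter it with the gradients at the average model, and conjugate the resulting block matrix to a contraction. This improves the dependence on $1-\lambda$, and their explicit rate for D$^2$ is stated for positive semidefinite $W$.

\citet{led} adds local updates, for positive definite $W$. \citet{guo} use a transformed primal-dual error to analyze ProxSkip. Their result covers D$^2$ when the eigenvalues of the matrix actually applied exceed $3/4$. For the related gradient tracking method, \citet{acs} unroll the disagreement into a convolution. Apart from the original, we know of no earlier proof of Theorem~\ref{thm:tang} with its explicit constants on its whole spectral range.

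\paragraph{Energy methods}
Bounding the output of a system by summing a one-step inequality for a storage function is classical \citep{willems}. Our energy for nonnegative eigenvalues is a relative of the primal-dual Lyapunov functions of \citet{nids}, \citet{liyan} and \citet{proxskip}. Those functions measure distance to a solution, and their decrease uses convexity of the objective. Ours involves only two consecutive iterates, and its inequality holds for arbitrary gradient sequences.

\section{Preliminary: the D$^2$ algorithm}\label{sec:prelim}

Given a step length $\gamma>0$, the algorithm computes
\begin{equation}\label{eq:alg}
X_0=0,\qquad X_1=-\gamma G_0W,\qquad
X_{t+1}=\bigl(2X_t-X_{t-1}-\gamma(G_t-G_{t-1})\bigr)W\quad(t\ge1).
\end{equation}
Our goal is the following result.

\begin{theorem}[{\citealp[Theorem 2]{tang}}]\label{thm:tang}
Let Assumption~\ref{ass} below hold. Put $v:=\lambda_n-\sqrt{\lambda_n^2-\lambda_n}$ and
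\[
C_1:=\max\left\{\frac1{1-|v|^2},\frac1{(1-\lambda)^2}\right\},\qquad
C_2:=\max\left\{\frac{\lambda_n^2}{(1-|v|)^2},\frac{\lambda^2}{(1-\sqrt\lambda)^2(1-\lambda)}\right\}.
\]
If $C_3:=1-24C_2\gamma^2L^2>0$, then for all $T\ge1$,
\begin{align*}
&A_1\|\nabla f(\bm0)\|^2+\sum_{t=1}^{T-1}\left(\E\|\nabla f(\oX_t)\|^2+A_2\E\|\og(X_t)\|^2\right)\\
&\qquad\le\frac{2(f(\bm0)-f^*)}{\gamma}+\frac{L\gamma\sigma^2T}{n}
+\frac{L^2\gamma^2}{C_3}\left(6C_1(\zeta_0^2+\sigma^2)+12C_2\sigma^2T+\frac{6C_2L^2\gamma^2\sigma^2T}{n}\right),
\end{align*}
where $A_1:=1-6C_1L^2\gamma^2/C_3$ and $A_2:=1-L\gamma-6C_2L^4\gamma^4/C_3$.
\end{theorem}

Here $|v|=\sqrt{\lambda_n}$ when $\lambda_n\ge0$, and the second entry of $C_2$ is omitted when $\lambda<0$.

\paragraph{Two misprints}
We have stated the theorem with the constants that the original argument produces. The printed statement differs in two places.
\begin{enumerate}
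\item It has $1-|v|^2$ in the first entry of $C_2$. The estimate for negative eigenvalues in the proof of Lemma~7 of \citet{tang} has $(1-|v|)^2$.
\item It gives the name $\zeta_0$ to the quantity that its proof uses as $\zeta_0^2$.
\end{enumerate}
Section~\ref{sec:example} shows that either misprint, taken literally, makes the statement false. When $\lambda_n\ge-1/6$, our proof also gives the theorem with $C_2$ as printed.

\section{The energy argument}\label{sec:idea}

Let $\bm p\perp\one$ be an eigenvector of $W$ with eigenvalue $\mu$. By \eqref{eq:alg}, the vectors $y_t=X_t\bm p$ and $b_t=-\gamma(G_t-G_{t-1})\bm p$ satisfy
\begin{equation}\label{eq:rec}
y_0=0,\qquad y_{t+1}=\mu(2y_t-y_{t-1}+b_t)\quad(t\ge1).
\end{equation}
The theorem needs only a bound on $\sum_t\|y_t\|^2$, so a formula for $y_t$ is unnecessary.

\paragraph{Why are complex roots not needed?}
For $\mu>0$ the recursion is a damped oscillator, and $\|y_t\|$ rises and falls. But when $b_t=0$, one step multiplies the energy
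\[
(1-\mu)\|y_t\|^2+\mu\|y_t-y_{t-1}\|^2
\]
by exactly $\mu$. The loss in the second term absorbs the cross term created by $b_t$, and the loss in the first term pays for $\|y_t\|^2$.

\paragraph{Where does $-1/3$ come from?}
For $\mu<0$ the recursion puts positive weights $2|\mu|$ on $-y_t$ and $|\mu|$ on $y_{t-1}$. These sum to less than one exactly when $\mu>-1/3$. Giving the remaining weight to the input makes the step a convex combination.

\medskip
These observations lead to the bound $\sum_t\|y_t\|^2\le k_1(\mu)\|y_1\|^2+k_2(\mu)\sum_t\|b_t\|^2$ of Lemma~\ref{lem:energy}, with
\begin{equation}\label{eq:k}
\bigl(k_1(\mu),k_2(\mu)\bigr):=
\begin{cases}
\left(\dfrac1{(1-\mu)^2},\ \dfrac{\mu^2}{(1-\mu)^3}\right),&0\le\mu<1,\\[3ex]
\left(\dfrac1{1+3\mu},\ \dfrac{\mu^2}{(1+3\mu)^2}\right),&-\frac13<\mu<0.
\end{cases}
\end{equation}

\section{Theoretical guarantee}\label{sec:thm}

We use the hypotheses of \citet{tang}, with their sampling model written out.

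\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item \textbf{Smoothness:} Each $\nabla f_i$ is $L$-Lipschitz, and $f^*>-\infty$.
\item \textbf{Sampling:} The samples $\xi_t^{(i)}\sim\mathcal D_i$ are independent. For all $i$ and $\bm x$, the vector $\nabla F_i(\bm x;\xi)$ has mean $\nabla f_i(\bm x)$, and $\E\|\nabla F_i(\bm x;\xi)-\nabla f_i(\bm x)\|^2\le\sigma^2$.
\item \textbf{Mixing:} $W=W^\top$, $W\one=\one$, and $-\frac13<\lambda_n\le\lambda<1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of D$^2$]\label{thm:main}
Let Assumption~\ref{ass} hold, and take any $K_1\ge\max_{i\ge2}k_1(\lambda_i)$ and $K_2\ge\max_{i\ge2}k_2(\lambda_i)$. If $K_3:=1-8K_2\gamma^2L^2>0$, then for all $T\ge1$,
\begin{align*}
&\sum_{t=0}^{T-1}\left(\E\|\nabla f(\oX_t)\|^2+A\,\E\|\og(X_t)\|^2\right)\\
&\qquad\le\frac{2(f(\bm0)-f^*)}{\gamma}+\frac{L\gamma\sigma^2T}{n}
+\frac{L^2\gamma^2}{K_3}\left(K_1(\zeta_0^2+\sigma^2)+4K_2\sigma^2T+\frac{2K_2L^2\gamma^2\sigma^2T}{n}\right),
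\end{align*}
where $A:=1-L\gamma-2K_2L^4\gamma^4/K_3$.
\end{theorem}

Theorem~\ref{thm:tang} follows from the choice $(K_1,K_2)=(6C_1,3C_2)$. We also recover the rate in Corollary~3 of \citet{tang}, here with the dependence of the last two terms on $n$ displayed.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the step length $\gamma=\bigl(8\sqrt{C_2}L+6\sqrt{C_1}L+\sigma\sqrt{T/n}\bigr)^{-1}$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\oX_t)\|^2\lesssim
\frac{\sigma}{\sqrt{nT}}+\frac1T+\frac{n\zeta_0^2}{T(n+\sigma^2T)}+\frac{n\sigma^2}{n+\sigma^2T}.
\]
The hidden constant depends only on $f(\bm0)-f^*$, $L$, $\lambda$ and $\lambda_n$.
\end{corollary}

\begin{description}
\item[Smaller constants] The choice $(K_1,K_2)=(2C_1,C_2)$ is also allowed. It enlarges the range of step lengths in Theorem~\ref{thm:tang} by a factor $\sqrt3$, and divides each term containing $C_1$ or $C_2$ on its right side by at least $3$.

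\item[Tightness of the energy bound] The constant $k_2(\mu)$ cannot be lowered. For $\mu\ne0$, take $y_t=(\cos\omega t,\sin\omega t)$ for $t\ge1$ and define $b_t$ by \eqref{eq:rec}. For $t\ge2$,
\[
\mu^2\|b_t\|^2=(1-\mu)^3+\mu(2\cos\omega-1-\mu)^2 .
\]
Choose $\cos\omega=(1+\mu)/2$ if $\mu>0$, and $\omega=\pi$ if $\mu<0$. Then $\|y_t\|^2=k_2(\mu)\|b_t\|^2$ for all $t\ge2$.

\item[Comparison with later analyses] For positive semidefinite $W$, the same energy also gives the improved dependence on $1-\lambda$ found by \citet{suda}. We record this next. It is not used in the proof of Theorem~\ref{thm:tang}.
\end{description}

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold with $\lambda_n\ge0$, and let $\gamma L\le(1-\lambda)/4$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\oX_t)\|^2\le
\frac{2(f(\bm0)-f^*)}{\gamma T}+\frac{L\gamma\sigma^2}{n}
+\frac{3\lambda L^2\gamma^2\sigma^2}{1-\lambda}+\frac{2\lambda^2L^2\gamma^2\zeta_0^2}{(1-\lambda)^2T}.
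\]
\end{proposition}

\section{An example with three workers}\label{sec:example}

This section shows that both corrections in Section~\ref{sec:prelim} are necessary. Take $N=1$, $n=3$, exact gradients, and
\[
f_1(x)=-\tfrac12x^2+2x,\qquad f_2(x)=f_3(x)=\tfrac12x^2-x,\qquad
W=\tfrac13\one\one^\top+\tfrac\mu6\bm u\bm u^\top,
\]
where $\bm u=(2,-1,-1)^\top$ and $\mu=-0.33$. Then $f(x)=x^2/6$, $L=1$, $\sigma=0$, and $W$ has eigenvalues $1,0,\mu$. Write $\gamma=3\eta$. By symmetry $X_t=m_t\one^\top+y_t\bm u^\top$, and \eqref{eq:alg} becomes
\begin{align*}
m_{t+1}&=(1-\eta)m_t+4\eta y_t&&(t\ge0),\\
y_{t+1}&=\mu\bigl(2y_t-y_{t-1}+\eta(y_t-y_{t-1})+2\eta(m_t-m_{t-1})\bigr)&&(t\ge1),
\end{align*}
with $m_0=y_0=0$ and $y_1=-3\eta\mu$.

\paragraph{The constant $C_2$}
Let $\eta=0.02$. Since $|v|<0.9925$, the printed value $C_2=\mu^2/(1-|v|^2)$ is below $8$, so $C_3>0.3$ and $A_2>0$. The right side of Theorem~\ref{thm:tang} does not depend on $T$. The printed statement would therefore make $m_t$ bounded, and hence also $y_t$. Their generating functions would converge for $|z|<1$. Eliminating $\sum_ty_tz^t$ gives $q(z)\sum_tm_tz^t=-12\mu\eta^2z^2$, where
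\[
q(z)=\bigl(1-(1-\eta)z\bigr)\bigl(1-\mu z(2-z+\eta(1-z))\bigr)-8\mu\eta^2z^2(1-z).
\]
But $q(0)=1$ and $q(-1)=-0.004224$. So $q$ has a zero in $(-1,0)$, which is a contradiction.

\paragraph{The constant $\zeta_0$}
Fix $T=3$ and a step length small enough that $C_3,A_2>0$. Multiply the linear terms of the $f_i$ by $\varepsilon$, which multiplies all iterates by $\varepsilon$. Since $m_2\ne0$, the left side of Theorem~\ref{thm:tang} is a positive multiple of $\varepsilon^2$. With the printed definition of $\zeta_0$, the right side is a multiple of $\varepsilon^4$. The inequality then fails for small $\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for D$^2$ follows from the usual descent inequality and a telescoping energy bound. The argument improves the constants, and it explains the threshold $-1/3$ as the condition for one step to be a convex combination.

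\newpage
\begin{center}
{\bf\Huge Supplemental Materials}
\end{center}

One lemma suffices for Theorems~\ref{thm:tang} and~\ref{thm:main}.

\begin{lemma}\label{lem:energy}
Let $-\frac13<\mu<1$, and let the vectors $y_t,b_t$ satisfy \eqref{eq:rec}. With $k_1,k_2$ as in \eqref{eq:k},
\[
\sum_{t=0}^{T-1}\|y_t\|^2\le k_1(\mu)\|y_1\|^2+k_2(\mu)\sum_{t=1}^{T-1}\|b_t\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose $\mu\ge0$. For any vectors $a,d,b$,
\begin{align}
(1-\mu)\|\mu(a+d)\|^2+\mu\|\mu(a+d)-a\|^2&=\mu(1-\mu)\|a\|^2+\mu^2\|d\|^2,\label{eq:id}\\
\mu^2\|d+b\|^2&\le\mu\|d\|^2+\frac{\mu^2}{1-\mu}\|b\|^2.\label{eq:cvx}
\end{align}
In \eqref{eq:id} the cross terms cancel, and \eqref{eq:cvx} is convexity of $\|\cdot\|^2$ with weights $\mu$ and $1-\mu$. So the energy $\Phi_t:=(1-\mu)\|y_t\|^2+\mu\|y_t-y_{t-1}\|^2$ satisfies
\[
\Phi_{t+1}=\mu(1-\mu)\|y_t\|^2+\mu^2\|y_t-y_{t-1}+b_t\|^2
\le\Phi_t-(1-\mu)^2\|y_t\|^2+\frac{\mu^2}{1-\mu}\|b_t\|^2 .
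\]

Suppose $\mu<0$. Then $y_{t+1}$ is the convex combination of $-y_t$, $y_{t-1}$ and $\mu b_t/(1+3\mu)$ with weights $2|\mu|$, $|\mu|$ and $1+3\mu$. By convexity of $\|\cdot\|^2$, the energy $\Phi_t:=\|y_t\|^2+|\mu|\|y_{t-1}\|^2$ satisfies
\[
\Phi_{t+1}\le\Phi_t-(1+3\mu)\|y_t\|^2+\frac{\mu^2}{1+3\mu}\|b_t\|^2 .
\]

In both cases $\Phi_1=\|y_1\|^2$ and $\Phi_T\ge0$. Sum over $1\le t\le T-1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Put
\[
P:=\sum_{t=0}^{T-1}\E\|\nabla f(\oX_t)\|^2,\qquad
Q:=\sum_{t=0}^{T-1}\E\|\og(X_t)\|^2,\qquad
S:=\sum_{t=0}^{T-1}\ms{Z_t}.
\]
These are finite, by induction on $t$, because the gradients are Lipschitz and the variance is bounded. Let $R_t:=G_t-[\nabla f_i(\bm x_t^{(i)})]_{i=1}^n$ be the noise. Given the past, its columns are independent and centered, with variance at most $\sigma^2$. In particular,
\begin{equation}\label{eq:noise}
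\E\|\oG_t\|^2\le\E\|\og(X_t)\|^2+\sigma^2/n,\qquad \ms{R_t-R_{t-1}}\le2\sigma^2 .
\end{equation}

\emph{The average.} Multiplying \eqref{eq:alg} by $\one/n$ shows that $\oX_{t+1}-\oX_t+\gamma\oG_t$ is constant in $t$ and vanishes at $t=0$. Thus $\oX_{t+1}=\oX_t-\gamma\oG_t$, and smoothness gives
\[
\E f(\oX_{t+1})\le\E f(\oX_t)-\gamma\E\langle\nabla f(\oX_t),\og(X_t)\rangle+\frac{L\gamma^2}2\E\|\oG_t\|^2 .
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the Lipschitz bound $\E\|\nabla f(\oX_t)-\og(X_t)\|^2\le L^2\ms{Z_t}$, and \eqref{eq:noise}. Summing over $t$ yields
\begin{equation}\label{eq:descent}
P+(1-L\gamma)Q\le\frac{2(f(\bm0)-f^*)}\gamma+\frac{L\gamma\sigma^2T}n+L^2S .
\end{equation}

\emph{The disagreement.} Let $\bm p_2,\dots,\bm p_n$ be an orthonormal basis of $\one^\perp$ with $W\bm p_i=\lambda_i\bm p_i$. Every $N\times n$ matrix $M$ satisfies
\begin{equation}\label{eq:basis}
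\sum_{i\ge2}\|M\bm p_i\|^2=\|M-\overline M\one^\top\|_F^2\le\|M\|_F^2 .
\end{equation}
Apply Lemma~\ref{lem:energy} to $y_t=X_t\bm p_i$ and $b_t=-\gamma(G_t-G_{t-1})\bm p_i$, sum over $i$, and take expectations. Since $\|y_1\|\le\gamma\|G_0\bm p_i\|$ and $\ms{G_0-\oG_0\one^\top}\le\zeta_0^2+\sigma^2$, we get
\begin{equation}\label{eq:S}
S\le K_1\gamma^2(\zeta_0^2+\sigma^2)+K_2\gamma^2\sum_{t=1}^{T-1}\ms{G_t-G_{t-1}} .
\end{equation}
The difference $X_t-X_{t-1}$ is the orthogonal sum of $Z_t-Z_{t-1}$ and $-\gamma\oG_{t-1}\one^\top$. Therefore
\begin{align*}
\ms{G_t-G_{t-1}}&\le2\ms{R_t-R_{t-1}}+2L^2\ms{X_t-X_{t-1}}\\
&\le4\sigma^2+4L^2\bigl(\ms{Z_t}+\ms{Z_{t-1}}\bigr)+2L^2\gamma^2\E\|\oG_{t-1}\|^2 .
\end{align*}
Insert this in \eqref{eq:S}, use \eqref{eq:noise}, and move $8K_2\gamma^2L^2S$ to the left:
\[
K_3S\le K_1\gamma^2(\zeta_0^2+\sigma^2)+4K_2\gamma^2\sigma^2T+2K_2L^2\gamma^4\left(Q+\frac{\sigma^2T}n\right).
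\]
Substituting this bound in \eqref{eq:descent} proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tang}]
We only have to compare constants. If $0\le\lambda_i\le\lambda$, then $1-\lambda_i\ge1-\lambda\ge1-\sqrt\lambda$. If $\lambda_i<0$, then $-\frac13<\lambda_n<0$ gives $3|\lambda_n|\le|\lambda_n|+\sqrt{\lambda_n^2+|\lambda_n|}=|v|<1$, and so
\[
1+3\lambda_i\ge1-|v|\ge\tfrac12(1-|v|^2).
\]
In both cases $k_1(\lambda_i)\le2C_1$ and $k_2(\lambda_i)\le C_2$.

Apply Theorem~\ref{thm:main} with $(K_1,K_2)=(6C_1,3C_2)$. Then $K_3=C_3$, $A=A_2$, and the right sides of the two theorems coincide. The term $t=0$ on the left is $(1+A_2)\|\nabla f(\bm0)\|^2$. It is at least $A_1\|\nabla f(\bm0)\|^2$, because $C_1\ge1$, $C_2L^2\gamma^2<\frac1{24}$ and $0<C_3\le1$ give
\[
1+A_2-A_1=1-L\gamma+\frac{6L^2\gamma^2}{C_3}\bigl(C_1-C_2L^2\gamma^2\bigr)\ge1-L\gamma+L^2\gamma^2>0.\qedhere
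\]
\end{proof}

This proof needs only $k_2(\lambda_i)\le3C_2$. If $-\frac16\le\lambda_n<0$, then $1-|v|^2\le1-9\lambda_n^2\le3(1+3\lambda_n)^2$. Hence it also applies to the printed $C_2$ whenever $\lambda_n\ge-\frac16$.

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Use Theorem~\ref{thm:main} with $(K_1,K_2)=(2C_1,C_2)$. The step length satisfies $L\gamma\le\frac16$ and $K_2L^2\gamma^2\le\frac1{64}$, so $K_3\ge\frac78$ and $A\ge0$. Thus
\[
\frac PT\lesssim\frac1{\gamma T}+\frac{\gamma\sigma^2}n+\gamma^2\left(\sigma^2+\frac{\zeta_0^2}T\right).
\]
Now use $1/\gamma\lesssim1+\sigma\sqrt{T/n}$, $\gamma\sigma\le\sqrt{n/T}$ and $\gamma^2\le n/(nL^2+\sigma^2T)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Following \citet{suda}, we compare $G_t$ with the gradients at the average, $H_t:=[\nabla f_i(\oX_t)]_{i=1}^n$. Set $H_{-1}:=0$. For $(\mu,\bm p)=(\lambda_i,\bm p_i)$ and $y_t=X_t\bm p=Z_t\bm p$, put
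\[
a_t:=\bigl(Z_t-\gamma(G_t-H_t)\bigr)\bm p,\qquad c_t:=-\gamma(H_t-H_{t-1})\bm p,\qquad
w_0:=0,\qquad w_{t+1}:=y_{t+1}-a_t .
\]
Then \eqref{eq:alg} reads $y_{t+1}=\mu(a_t+w_t+c_t)$ for all $t\ge0$, and \eqref{eq:id} gives
\[
\|y_{t+1}\|^2+\frac\mu{1-\mu}\|w_{t+1}\|^2=\mu\|a_t\|^2+\frac{\mu^2}{1-\mu}\|w_t+c_t\|^2 .
\]
For $t\ge1$, \eqref{eq:cvx} bounds the last term by $\frac\mu{1-\mu}\|w_t\|^2+\frac{\mu^2}{(1-\mu)^2}\|c_t\|^2$, so the terms in $w_t$ telescope. Since the noise is centered and the gradients are Lipschitz,
\begin{align*}
\ms{Z_t-\gamma(G_t-H_t)}&\le(1+\gamma L)^2\ms{Z_t}+\gamma^2\sigma^2&&(t\ge0),\\
\ms{H_t-H_{t-1}}&\le L^2\gamma^2\E\|\oG_{t-1}\|^2&&(t\ge1).
\end{align*}
Summing over $0\le t\le T-1$ and $i\ge2$, and using \eqref{eq:noise} and \eqref{eq:basis}, we obtain
\[
S\le\lambda(1+\gamma L)^2S+\lambda\gamma^2\sigma^2T+\frac{\lambda^2\gamma^2\zeta_0^2}{1-\lambda}
+\frac{\lambda^2L^2\gamma^4}{(1-\lambda)^2}\left(Q+\frac{\sigma^2T}n\right).
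\]
The condition $\gamma L\le(1-\lambda)/4$ gives $\lambda(1+\gamma L)^2\le(1+\lambda)/2$, and it bounds the last coefficient by $\lambda\gamma^2/16$. Hence
\[
L^2S\le\frac{3\lambda L^2\gamma^2\sigma^2T}{1-\lambda}+\frac{2\lambda^2L^2\gamma^2\zeta_0^2}{(1-\lambda)^2}+\frac Q{128}.
\]
Insert this in \eqref{eq:descent}, which holds for every $\gamma>0$. Since $1-L\gamma\ge\frac34$, the terms in $Q$ can be dropped. Dividing by $T$ finishes the proof.
\end{proof}

\end{document}
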